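# Approximate Kuhn–Tucker Points of Regular Sparse Nonconvex Programs in Linear Time and, under an Error Bound, from Local Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex programs with equality constraints and bounds whose variables and functions are spread over the $N$ vertices of a graph of bounded degree. We assume bounded Lipschitz gradients, nonnegative objective terms, a nearly feasible starting point at which these terms are bounded, and a uniform max-norm linear independence condition near the feasible set. A coordinate search on an exact augmented Lagrangian then brings every component of the Kuhn–Tucker residual below $\varepsilon$ in $O(N\varepsilon^{-2})$ operations, without linear systems or second derivatives. If the constraints also satisfy a global error bound, such a point can be chosen so that each component depends only on nearby data. The distance is $O(\varepsilon^{-1}\log\varepsilon^{-1})$ on a lattice of fixed dimension, whatever its size, and is polylogarithmic in $N$ on general graphs. No second-order condition is used. The lattice bound is optimal up to the logarithm, and the error bound cannot be omitted.

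**Key Words.** Exact augmented Lagrangians, large-scale nonlinear programming, sparsity, complexity, domain decomposition.

## 1. Introduction

Differentiable exact merit functions allow a constrained problem to be treated as an unconstrained one. Powell and Yuan (Ref. 1) globalized recursive quadratic programming with Fletcher's function, whose evaluation involves a linear system. Lucidi (Ref. 2) regarded this cost as an obstacle to applications. He used instead the exact augmented Lagrangian of Di Pillo and Grippo (Ref. 3), and removed the second derivatives by finite differences.

The absence of an inverse has a consequence that Ref. 2 does not exploit. For a sparse problem, the augmented Lagrangian is a sum of terms with few unknowns each, whereas Fletcher's function generally couples all the variables. This suggests two questions about problems made of $N$ interacting parts, such as networks or control problems with a long horizon. Can the Kuhn–Tucker (K–T) conditions be met to a given accuracy in every part with work proportional to $N$? Does the answer in one part have to depend on distant parts at all?

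The known complexity bounds for nonconvex constraints (see, e.g., Refs. 4–7) do not settle the first question. Their iteration counts grow with the initial objective gap, which is of order $N$, and every iteration evaluates the whole problem. They therefore give at least order $N^2$ operations. These bounds concern the Euclidean norm, but the difficulty persists in the max norm. The function constructed in Ref. 8 is a sum of $N$ bounded terms along a path. On it, a method that moves a variable only after seeing a nonzero derivative involving that variable needs $N$ iterations to bring all partial derivatives below one.

On the second question, Shin, Anitescu, and Zavala (Ref. 9) proved that the sensitivity of a solution decays exponentially with distance, under uniform linear independence and strong second-order sufficiency. Na, Anitescu, and Kolar (Ref. 10) combined this phenomenon with an exact augmented Lagrangian in a temporal decomposition method. Their rate is uniform in the horizon near a solution of this kind. Without second-order conditions, sensitivity need not decay, and descent can carry a change in one term across the whole problem.

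We prove the following results. Assumption H1 below requires bounded degree, bounded Lipschitz gradients, nonnegative objective terms, a suitable nearly feasible starting point, and uniform regularity of the constraints near the feasible set.

(A) Under H1, a pair that satisfies the K–T conditions to accuracy $\varepsilon$ in the max norm is found in $O(N\varepsilon^{-2})$ operations. The penalty parameter does not depend on $N$.

(B) Under H1 and a global error bound H2, such a pair can be determined from local data. On a $d$-dimensional lattice, $d+1$ sweeps of domain decomposition suffice, and each component depends on data within distance $O(\varepsilon^{-1}\log\varepsilon^{-1})$. On a general graph, the distance is $O(\varepsilon^{-1}\log^4N\,\log(N/\varepsilon))$. The subproblems are solved globally. On a lattice, the cost of each is independent of $N$; our bound on it is polynomial in $1/\varepsilon$ for $d=1$, but exponential for $d\ge2$.

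(C) A distance of order $1/\varepsilon$ is necessary, even for convex unconstrained problems on a path. Without H2, the necessary distance can be $N-1$.

Assumption H2 follows if the regularity condition holds everywhere, which is a uniform version of the rank assumption of Ref. 2.

The closest precedent for (B) is the work of Balliu et al. (Ref. 11), who solve discrete local potential problems in polylogarithmically many communication rounds. We take from them the idea of optimizing over clusters while raising, from round to round, the gain demanded per unit of change. The resulting points are those of Ekeland's principle (Ref. 12). What we add is the treatment of continuous variables coupled by nonlinear equations, a nearly optimal distance independent of $N$, and the role of H2. In (A), we borrow barrier terms from Ref. 13, the treatment of bounds from Ref. 14, and the classical coordinate search with sufficient decrease (Ref. 15). Without constraints, the operation count in (A) is a standard argument.

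Section 2 gives the problem and the merit function, and Section 3 the two algorithms. Results (A), (B), and (C) are proved in Sections 4, 5, and 6.

## 2. Problem Formulation and Preliminaries

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)=\sum_{v\in V}f_v(x),\qquad \text{s.t. } h(x)=0,\quad x\in X:=\prod_{i=1}^n[\underline x_i,\overline x_i],$$

where $h$ has $m$ components and the bounds may be infinite. Inequalities can be included through slack variables.

The set $V$ consists of the $N\ge2$ vertices of a graph, called *sites*. Each variable and each constraint is attached to a site, and $f_v$ is attached to $v$. A function attached to $v$ depends only on the variables at $v$ and its neighbors. Distances are measured in the graph, and $\mathcal B(v,t)$ is the closed ball of radius $t$ about $v$.

We speak of a *lattice problem* if $V$ is a rectangular box in $\mathbb Z^d$ and two sites are neighbors when each of their coordinates differs by at most one. Sites may be empty. Discrete-time control problems correspond to $d=1$.

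The symbol $\|\cdot\|$ denotes the max norm and the induced matrix norm, and a prime denotes transposition. Let $L(x,\lambda)=f(x)+\lambda'h(x)$, and let $P_X$ be the projection onto $X$. We call $(x,\lambda)\in X\times\mathbb R^m$ an *$\varepsilon$-K–T pair* if

$$\|h(x)\|\le\varepsilon,\qquad \|x-P_X(x-\nabla_xL(x,\lambda))\|\le\varepsilon. \tag{1}$$

The components of $z=(x,\lambda)$ are called *unknowns*. The multiplier $\lambda_j$ is attached to the site of $h_j$.

Put $\omega(t)=t/(1+t)$ and $\omega(\infty)=1$. Let $D(x)$ be the diagonal matrix with entries $\omega(x_i-\underline x_i)\,\omega(\overline x_i-x_i)$, and define

$$A(x):=\nabla h(x)'D(x)\nabla h(x),\qquad r(x,\lambda):=\nabla h(x)'D(x)\nabla_xL(x,\lambda). \tag{2}$$

The matrix $A(x)$ is nonsingular exactly when the gradients of the constraints and of the active bounds are linearly independent.

**Assumption H1.** For some $\kappa\ge2$, the following conditions hold.

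(i) Each site has at most $\kappa$ neighbors, $\kappa$ variables, and $\kappa$ constraints. Moreover, $\overline x_i-\underline x_i\ge1/\kappa$.

(ii) The functions $f_v$ and $h_j$ are continuously differentiable. On $X$, their partial derivatives are bounded by $\kappa$ and are $\kappa$-Lipschitz, and $f_v\ge0$.

(iii) If $x\in X$ and $\|h(x)\|\le1/\kappa$, then $A(x)$ is nonsingular and $\|A(x)^{-1}\|\le\kappa$.

(iv) A point $x^0\in X$ is given with $\|h(x^0)\|\le1/(2\kappa)$ and $f_v(x^0)\le\kappa$ for all $v$.

Put $K=2\kappa^3$. By (i) and (ii), each of $\|\nabla f\|$, $\|\nabla h\|$, and $\|\nabla h'\|$ is at most $K$. On lattices, the bound in (iii) follows from the usual Euclidean one, by a familiar argument (cf. Ref. 16).

**Proposition 2.1.** Consider a lattice problem satisfying H1(i)–(ii). If the least eigenvalue of $A(x)$ is at least $\gamma>0$, then $\|A(x)^{-1}\|$ is bounded in terms of $\gamma,\kappa,d$.

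**Proof.** The spectrum of $A$ lies in $[\gamma,K^2]$, so that
$$A^{-1}=K^{-2}\sum_{t\ge0}(I-A/K^2)^t.$$
A row of the $t$th power has at most $\kappa(4t+1)^d$ nonzero entries, each of modulus at most $(1-\gamma/K^2)^t$. The resulting series converges. □

Set
$$a=1/\kappa,\qquad b=2K^2,\qquad \Lambda=3\kappa K^2.$$
Since $r=A\lambda+\nabla h'D\nabla f$, we have

$$\|\lambda\|\le\kappa\,(\|r(x,\lambda)\|+K^2),\qquad\text{if } \|h(x)\|\le a. \tag{3}$$

Each $r_j$ depends only on unknowns within distance 3 of its site. It is a sum of boundedly many products of functions that are bounded and Lipschitz when $\lambda$ is bounded. Hence there is a constant $K_1$, polynomial in $\kappa$, such that

$$\|r(\hat z)-r(z)\|_1\le K_1\|\hat z-z\|_1\qquad\text{on } X\times[-\Lambda-1,\Lambda+1]^m. \tag{4}$$

For $\alpha>0$ and $|t|<\alpha$, let $\beta_\alpha(t)=-(\alpha^2/2)\log(1-t^2/\alpha^2)$. Our merit function is

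$$S(x,\lambda):=f(x)+\lambda'h(x)+c\sum_j\beta_a(h_j(x))+\sum_j\beta_b(r_j(x,\lambda)) \tag{5}$$

on the set $\Omega=\{z:\ x\in X,\ \|h\|<a,\ \|r\|<b\}$, and $S=+\infty$ elsewhere. By (3), $\|\lambda\|\le\Lambda$ on $\Omega$. We always take
$$c\ge c_0:=2\kappa^2(1+KK_1).$$

If there are no bounds and each $\beta_\alpha(t)$ is replaced by its leading term $t^2/2$, then (5) becomes the function used in Ref. 2. We put a barrier on each residual because merit values are of order $N$. With $c$ fixed, their decrease alone would not confine an individual residual to the region where H1(iii) applies.

Dots denote derivatives of functions of one variable. With $s=1-|t|/\alpha$, we have

$$\max\{|t|,\ |t|/(2s)\}\le|\dot\beta_\alpha(t)|\le\alpha/s,\qquad 0<\ddot\beta_\alpha(t)\le2/s^2. \tag{6}$$

The *margin* of constraint $j$ is
$$s_j=\min\{1-|h_j|/a,\ 1-|r_j|/b\}.$$
For an unknown $z_i$, let $\sigma_i$ be the least margin among the constraints within distance 3 of it. An empty minimum of margins is taken to be 1.

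## 3. Algorithms

Both algorithms use only values of a merit function, and hence only first derivatives of the problem functions. We write $e_i$ for the $i$th coordinate vector.

**Algorithm 3.1.**

*Data.* $x^0$, $c$, and $\delta>0$.

*Step 0.* Set $z=(x^0,0)$, and put all the unknowns in a list.

*Step 1.* If the list is empty, stop. Otherwise, remove from it any unknown $z_i$.

*Step 2.* If neither of the points $z^+=z\pm\delta\sigma_ie_i$ satisfies

$$S(z^+)\le S(z)-\delta^2, \tag{7}$$

go to Step 1.

*Step 3.* Replace $z$ by a point $z^+$ that satisfies (7). Add to the list all the unknowns within distance 6 of $z_i$, including $z_i$, and go to Step 1.

Only the terms of (5) within distance 3 of $z_i$ enter the test (7). Its outcome therefore depends only on the unknowns within distance 6 of $z_i$.

The second algorithm compares points that are far apart, so it needs a merit function that stays finite when two such points are pasted together. Let $\tilde\beta_\alpha$ equal $\beta_\alpha$ on $[-3\alpha/4,3\alpha/4]$ and continue along its tangent lines outside this interval. Let $[\,\cdot\,]_\alpha$ denote componentwise projection onto $[-\alpha,\alpha]$. On the box $Z=X\times[-\Lambda,\Lambda]^m$, define

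$$T(x,\lambda):=f(x)+\lambda'[h(x)]_a+c\sum_j\tilde\beta_a(h_j(x))+\sum_j\tilde\beta_b(r_j(x,\lambda)). \tag{8}$$

Given $\tau\in(0,1/\kappa]$, divide each factor of $Z$ into intervals of length between $\tau$ and $2\tau$, in a way that depends only on that factor. Let $\Gamma\subset Z$ be the product of the sets of endpoints.

A *covering with overlap $\ell$* is a sequence of sets of sites $W_1,\dots,W_Q$ with two properties. Each $W_\nu$ is a union of *blocks* at mutual distance greater than 6. Every ball of radius $\ell$ is contained in some $W_\nu$.

**Algorithm 3.2.**

*Data.* $x^0$, $c$, $\tau$, and a covering $W_1,\dots,W_Q$.

*Step 0.* Obtain $z^0\in\Gamma$ by rounding each component of $(x^0,0)$ downward. Set $\nu=1$.

*Step 1.* Let $z^\nu$ minimize

$$T(z)+\nu\tau\|z-z^{\nu-1}\|_1 \tag{9}$$

over the points $z\in\Gamma$ that agree with $z^{\nu-1}$ outside $W_\nu$.

*Step 2.* If $\nu=Q$, stop. Otherwise, increase $\nu$ by one and go to Step 1.

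A minimizer exists because $T$ is bounded below. No term of $T$ involves two blocks, so Step 1 splits into independent problems, one for each block. Ties are broken lexicographically within each block.

## 4. Global Convergence in Linear Time

In this section we assume H1. The letter $C$ denotes positive constants, not always the same, that are bounded by fixed polynomials in $\kappa$ and $c$.

We first establish exactness in the max norm. It is stated with finite differences, since $S$ need not be differentiable under H1.

**Proposition 4.1.** There is $\delta_0\ge1/C$ with the following property. Let $z\in\Omega$ and $0<\delta\le\delta_0$. Suppose that, for each unknown $z_i$ and each sign, one of the following holds:

(a) $z_i$ is a component of $x$ that lies within $\delta$ of its bound on that side;

(b) for some $t\in(0,\delta\sigma_i]$, we have $S(z\pm te_i)\ge S(z)-\delta t/\sigma_i$.

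Then $z$ is a $C\delta$-K–T pair.

**Proof.** Put
$$p_j=\dot\beta_a(h_j),\qquad q_j=\dot\beta_b(r_j),\qquad g=\nabla_xL+c\nabla h\,p,\qquad s=\min_js_j.$$
By (6), we have $\|h\|\le\|p\|$, $\|r\|\le\|q\|$, and $\|g\|\le C/s$. We proceed in three steps.

(i) Let $z^+=z+te_i$, with $|t|\le\delta\sigma_i$ and $x^+\in X$. Only the $h_j$ and $r_j$ within distance 3 of $z_i$ change, each by at most $C|t|$. For small $\delta_0$, their margins remain at least $\sigma_i/2$, so $z^+\in\Omega$. By (6),

$$S(z^+)-S(z)\le L(z^+)-L(z)+cp'[h(x^+)-h(x)]+q'[r(z^+)-r(z)]+Ct^2/\sigma_i^2.$$

The components of $p$ that occur here have modulus at most $1/\sigma_i$. If $z_i$ is a component of $x$, then H1(ii) and (4) bound the right-hand side by
$$tg_i+K_1\|q\|\,|t|+C\delta|t|/\sigma_i.$$
If $z_i$ is the multiplier $\lambda_j$, then $L$ and $r$ are affine in it, and the bound is
$$t\,(h+Aq)_j+C\delta|t|/\sigma_i.$$

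Choose the sign of $t$ so that the first term is nonpositive. For the multipliers, (b) gives

$$\|h+Aq\|\le C\delta/s. \tag{10}$$

For each variable $x_i$, either the bound in the direction of $-g_i$ is within $\delta$ of $x_i$, or

$$|g_i|\le K_1\|q\|+C\delta/s. \tag{11}$$

In the first case, $D_{ii}\le\delta$. Thus, in both cases,

$$\|Dg\|\le K_1\|q\|+C\delta/s. \tag{12}$$

(ii) From (10) and H1(iii), we get $\|q\|\le\kappa\|p\|+C\delta/s$. The identity $\nabla h'Dg=r+cAp$ and (12) then yield

$$c\|p\|\le\kappa(1+KK_1)\|q\|+C\delta/s\le(c_0/2)\|p\|+C\delta/s.$$

Since $c\ge c_0$, it follows that

$$\|p\|+\|q\|\le C\delta/s. \tag{13}$$

(iii) Suppose that $s\le1/2$. By (6), a constraint with margin $s$ has $|p_j|\ge a/(4s)$ or $|q_j|\ge b/(4s)$. Then (13) gives $a/4\le C\delta$, which is false for small $\delta_0$. Hence $s>1/2$.

Now (13) gives $\|h\|\le C\delta$ and $\|g-\nabla_xL\|\le C\delta$. The alternative stated with (11) gives $\|x-P_X(x-g)\|\le C\delta$. The projection $P_X$ is nonexpansive in the max norm, so (1) holds with $\varepsilon=C\delta$. □

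By an *operation* we mean an arithmetic operation, a comparison, a logarithm, a list access, or an evaluation of one function $f_v$ or $h_j$ with its gradient.

**Theorem 4.1.** Let H1 hold, and let $0<\varepsilon\le1/2$. With $c=c_0$ and $\delta=\varepsilon/C$ for a suitable $C$, Algorithm 3.1 stops at an $\varepsilon$-K–T pair after at most $CN\varepsilon^{-2}$ operations. The constants are polynomial in $\kappa$ and independent of $N$.

**Proof.** At $(x^0,0)$, we have $\|h\|\le a/2$ and $\|r\|\le K^2=b/2$. Hence the initial value of $S$ is at most $CN$. On $\Omega$, we have $S\ge-m\Lambda a\ge-CN$. Step 3 is therefore executed at most $CN/\delta^2$ times. Each execution adds at most $C$ unknowns to the list, and each test costs at most $C$ operations. This proves the count.

At termination, the last test of each unknown $z_i$ has failed, and no unknown within distance 6 of it has changed since. Thus (7) fails at the final point, for every $i$ and both signs. This is condition (b) of Proposition 4.1 with $t=\delta\sigma_i$. □

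## 5. Dependence on Local Data

The *data at a site* are the functions, bounds, and starting values attached to it. Fix the graph, the placement of the variables and constraints, the constants in the assumptions, and $\varepsilon$. A rule that assigns a pair $(x,\lambda)$ to each problem has *radius $R$* if its output at every site is determined by the data within distance $R$ of that site.

In this section we use H1 and the following error bound.

**Assumption H2.** There is $\bar\kappa\ge1$ such that, for each $x\in X$ and each $\xi\in\mathbb R^m$ with $\|\xi\|\le a/2$, some $y\in X$ satisfies

$$h(y)=\xi,\qquad \|y-x\|_1\le\bar\kappa\,\|h(x)-\xi\|_1. \tag{14}$$

For example, H2 holds if $X=[-2,2]^n$ and the constraints place the variables of each site on a unit sphere. It also holds for constraints that are regular everywhere.

**Proposition 5.1.** If H1 holds and the conclusion of H1(iii) is valid on all of $X$, then H2 holds with $\bar\kappa=K\kappa$.

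**Proof.** Consider the differential equation
$$\dot y=D(y)\nabla h(y)A(y)^{-1}(\xi-h(x)),\qquad y(0)=x.$$
The field is bounded and Lipschitz on $X$, and its $i$th component vanishes when $y_i$ is at a bound. The solution therefore exists on $[0,1]$ and stays in $X$. The derivative of $h(y(t))$ is $\xi-h(x)$, so $h(y(1))=\xi$. Since $A$ is symmetric, $\|\dot y\|_1\le K\kappa\|\xi-h(x)\|_1$. □

Let $\Phi(x)=\sum_j\tilde\beta_a(h_j(x))$. The function $T-c\Phi$ does not involve $c$. It is Lipschitz on $Z$ in the $\ell_1$ norm, with a constant $K_2$ that depends only on $\kappa$. We fix

$$c=\max\{c_0,\ 2\kappa\bar\kappa(K_2+3)\}. \tag{15}$$

From now on, constants may depend on $\kappa$ and $\bar\kappa$, and on $d$ for lattice problems.

Group (8) by sites as $T=\sum_vT_v$. Each $T_v$ depends only on the unknowns in $\mathcal B(v,3)$, is $C$-Lipschitz on $Z$, and satisfies

$$-C\le T_v(z)\le C(1+\|z-z^0\|). \tag{16}$$

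We say that $z\in\Gamma$ is *$\theta$-stable* on a set of sites $U$ if

$$T(\hat z)\ge T(z)-\theta\|\hat z-z\|_1$$

for every $\hat z\in\Gamma$ that agrees with $z$ outside $U$. This property depends only on the values of $z$ within distance 6 of $U$. By the triangle inequality, the point $z^\nu$ of Algorithm 3.2 is $\nu\tau$-stable on $W_\nu$.

The next lemma shows that the change made by a later sweep decays inside a region that is already stable.

**Lemma 5.1.** There is a constant $K_3$ with the following property. Let $z\in\Gamma$ be $\theta$-stable on $\mathcal B(v,6k)$, and let $W\subset V$. Let $z+\Delta$ minimize $T(\cdot)+(\theta+\tau)\|\cdot-z\|_1$ over the points of $\Gamma$ that agree with $z$ outside $W$. If $w_t$ is the $\ell_1$ norm of $\Delta$ on $\mathcal B(v,6t)$, then

$$w_{t-1}\le e^{-\tau/K_3}\,w_t,\qquad t=1,\dots,k. \tag{17}$$

**Proof.** Write $\Delta=\Delta^{\rm in}+\Delta^{\rm out}$, where $\Delta^{\rm in}$ is the part on $\mathcal B(v,6t)$. Both $z+\Delta^{\rm in}$ and $z+\Delta^{\rm out}$ belong to $\Gamma$. Minimality and stability give, respectively,
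$$T(z+\Delta)-T(z+\Delta^{\rm out})\le-(\theta+\tau)w_t,\qquad T(z)-T(z+\Delta^{\rm in})\le\theta w_t.$$
Adding them, we obtain

$$T(z+\Delta)-T(z+\Delta^{\rm out})-T(z+\Delta^{\rm in})+T(z)\le-\tau w_t. \tag{18}$$

A term $T_u$ contributes to the left-hand side only if it has arguments both inside and outside $\mathcal B(v,6t)$. Any two of its arguments are within distance 6, so it then has none in $\mathcal B(v,6t-6)$. The modulus of its contribution is at most $C$ times the $\ell_1$ norm of $\Delta^{\rm in}$ on its arguments. Each unknown occurs in at most $C$ terms. Therefore, (18) implies $\tau w_t\le K_3(w_t-w_{t-1})$ for a suitable $K_3$, and (17) follows. □

**Proposition 5.2.** Run Algorithm 3.2 with a covering of overlap $6kQ$, where $k$ is a positive integer. Suppose that, on every ball of radius $6k$, both the number of unknowns and the $\ell_1$ norm of each $z^\nu-z^{\nu-1}$ are at most $M$. If

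$$M\,e^{-\tau(k-1)/K_3}<\tau, \tag{19}$$

then $z^Q$ is $(Q+1)\tau$-stable on all of $V$.

**Proof.** Suppose that $\nu<Q$ and that $z^\nu$ is $\nu\tau$-stable on $\mathcal B(v,\rho+6k)$. Apply Lemma 5.1 to $\Delta=z^{\nu+1}-z^\nu$, with any center $u\in\mathcal B(v,\rho)$. By (19), $w_1<\tau$. A nonzero component of $\Delta$ has modulus at least $\tau$, so $\Delta$ vanishes on $\mathcal B(u,6)$.

Thus, $z^{\nu+1}$ agrees with $z^\nu$ within distance 6 of $\mathcal B(v,\rho)$. It is therefore $\nu\tau$-stable, and hence $(\nu+1)\tau$-stable, on that ball.

Every ball $\mathcal B(v,6kQ)$ lies in some $W_\nu$, where $z^\nu$ is $\nu\tau$-stable. At most $Q-1$ sweeps follow, and each reduces the radius by $6k$. Consequently, $z^Q$ is $Q\tau$-stable on every ball of radius $6k$.

Now let $z^Q+\Delta$ minimize $T(\cdot)+(Q+1)\tau\|\cdot-z^Q\|_1$ over all of $\Gamma$. Apply Lemma 5.1 with $W=V$, centered at the site of a component of $\Delta$ of largest modulus. Then
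$$\|\Delta\|\le w_0\le e^{-\tau k/K_3}w_k\le e^{-\tau k/K_3}M\|\Delta\|.$$
By (19), $\Delta=0$, which is the assertion. □

The function $T$ may have stationary points far from the feasible set. We show next that stable points are not among them.

**Proposition 5.3.** There is a constant $\theta_0>0$ such that, if $2\tau\le\theta\le\theta_0$ and $z=(x,\lambda)\in\Gamma$ is $\theta$-stable on $V$, then $z$ is a $C\theta$-K–T pair. Moreover, every feasible $y$ satisfies

$$f(x)\le f(y)+\theta\|x-y\|_1+C\theta N. \tag{20}$$

**Proof.** We need to compare $z$ with points off the grid. Given $\bar z\in Z$, round its components independently to the two adjacent grid values, preserving their means. Call the result $\hat z$.

Since $z_i$ is a grid value, $\hat z_i-z_i$ does not take both signs, and the variance of $\hat z_i$ is at most $2\tau|\bar z_i-z_i|$. Let $F$ be a function whose partial derivative in each rounded unknown is $C$-Lipschitz in that unknown. Rounding one component at a time gives

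$$\mathbb E\|\hat z-z\|_1=\|\bar z-z\|_1,\qquad \mathbb EF(\hat z)\le F(\bar z)+C\tau\|\bar z-z\|_1. \tag{21}$$

(i) We claim that $\|h(x)\|\le a/2$. Put $\xi=[h(x)]_{a/2}$, and take $y$ as in (14). The slope of $\tilde\beta_a$ has modulus at least $a/2$ outside $[-a/2,a/2]$, so
$$\Phi(y)\le\Phi(x)-(a/2)\|h(x)-\xi\|_1.$$
Apply stability to the rounding of $(y,\lambda)$, take expectations, and use (21) with $F=c\Phi$. This yields
$$0\le(K_2+\theta+C\tau)\|y-x\|_1-(ca/2)\|h(x)-\xi\|_1.$$
For small $\theta_0$, the first term is at most $(K_2+2)\bar\kappa\|h(x)-\xi\|_1$. By (15), we must have $h(x)=\xi$.

(ii) We claim that $\|r\|\le b/2$, where $r=r(x,\lambda)$. Put
$$\bar r=[r]_{b/2},\qquad \mu=\lambda-A(x)^{-1}(r-\bar r).$$
Then $r(x,\mu)=\bar r$, so (3) gives $\|\mu\|\le2\kappa K^2\le\Lambda-1$. By the symmetry of $A$, we also have $\|\mu-\lambda\|_1\le\kappa\|r-\bar r\|_1$.

The function $T(x,\cdot)$ has Lipschitz partial derivatives. Stability and (21), applied to $(x,\mu)$, give
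$$0\le(a/2+\theta+C\tau)\|\mu-\lambda\|_1-(b/2)\|r-\bar r\|_1.$$
For small $\theta_0$, the first factor is at most 1. Since $b/2>\kappa$, it follows that $r=\bar r$ and $\lambda=\mu$.

(iii) We now know that $z\in\Omega$, that all margins are at least $1/2$, and that $\|\lambda\|\le\Lambda-1$. Each unknown can be moved to the next grid value on either side, unless it is a component of $x$ at its bound on that side. Such a move has length at most $2\tau\le2\theta\sigma_i$. For small $\theta_0$, the functions $T$ and $S$ agree at both ends of the move. Proposition 4.1 therefore applies with $\delta=2\theta$, and $z$ is a $C\theta$-K–T pair.

Finally, let $y$ be feasible, and choose $\mu$ with $r(y,\mu)=0$. Then $(y,\mu)\in Z$ and $T(y,\mu)=f(y)$. Comparing $z$ with a grid point adjacent to $(y,\mu)$ gives
$$T(z)\le f(y)+\theta\|x-y\|_1+C\theta N.$$
Since $f(x)\le T(z)+\Lambda\|h(x)\|_1\le T(z)+C\theta N$, we obtain (20). □

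It remains to choose the covering.

**Theorem 5.1.** Let H1 and H2 hold, and let $0<\varepsilon\le1/2$. One can choose $c$, $\tau$, and the covering, using only the graph, $\kappa$, $\bar\kappa$, and $\varepsilon$, so that Algorithm 3.2 returns an $\varepsilon$-K–T pair $(x,\lambda)$ with

$$f(x)\le f(y)+\varepsilon\,(N+\|x-y\|_1)\qquad\text{for every feasible } y, \tag{22}$$

and so that the following statements hold.

(a) For a lattice problem, the algorithm makes $d+1$ sweeps and has radius at most $C\varepsilon^{-1}\log(1/\varepsilon)$. The work for one block is bounded independently of $N$. For $d=1$, it is at most $(1/\varepsilon)^C$.

(b) For a general graph, the algorithm has radius at most $C\varepsilon^{-1}\log^4N\,\log(N/\varepsilon)$.

The constants depend only on $\kappa$ and $\bar\kappa$, and on $d$ in (a).

**Proof.** In both cases, take $\tau=\varepsilon/(CQ)$ with $C$ large. By Propositions 5.2 and 5.3, it suffices to construct a covering with overlap $\ell=6kQ$ for which (19) holds.

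The problem solved in a block involves only data and current values within distance 6 of that block. Hence, if all blocks have diameter at most $P$, the radius of the algorithm is at most $Q(P+6)$.

(a) We use shifted partitions, as in Ref. 17. Let $Q=d+1$ and $P=Q(2\ell+6)$. Let $W_\nu$ consist of the sites having no coordinate in
$$\nu(2\ell+6)+\{1,\dots,6\}\pmod P.$$
It is a union of boxes of diameter less than $P$, at mutual distance at least 7.

If $\mathcal B(v,\ell)$ is not contained in $W_\nu$, then some coordinate of $v$ lies in
$$\nu(2\ell+6)+\{1-\ell,\dots,6+\ell\}\pmod P.$$
These $d+1$ sets of residues are disjoint. The $d$ coordinates of $v$ therefore exclude at most $d$ values of $\nu$, and the overlap is $\ell$.

At most $CP^d$ terms $T_v$ involve a given block. Compare the minimizer of (9) with the choice of leaving that block unchanged. By (16), the change in the block has $\ell_1$ norm at most
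$$CP^d\,(1+\|z^{\nu-1}-z^0\|)/\tau.$$
By induction,

$$1+\|z^\nu-z^0\|\le(CP^d/\tau)^\nu. \tag{23}$$

Since $P\le Ck$, and a ball of radius $6k$ contains at most $Ck^d$ unknowns, we can take $M=(Ck/\tau)^{d(d+2)}$. Then (19) holds for $k=\lceil C\tau^{-1}\log(1/\tau)\rceil$, with the last constant large enough. This gives the stated radius.

By (23), only $(1/\varepsilon)^C$ grid values of each unknown need to be considered. A block problem can thus be solved by enumeration, with work independent of $N$. If $d=1$, each term involves at most seven consecutive sites. Dynamic programming, with the unknowns of six consecutive sites as the state, then takes $(1/\varepsilon)^C$ operations.

(b) We use the following theorem (Ref. 18). The vertices of any graph with $N\ge2$ vertices can be partitioned into clusters of diameter $O(\log N)$, and the clusters can be given $O(\log N)$ colors, so that no edge joins two clusters of the same color.

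Fix $Q=\lceil C\log N\rceil$, and apply the theorem to the graph that joins all sites at distance at most $2\ell+6$. Let the blocks of $W_\nu$ be the $\ell$-neighborhoods of the clusters of color $\nu$. They are at mutual distance at least 7, the overlap is $\ell$, and $P\le C\ell\log N$.

The values $T(z^\nu)$ do not increase and lie in $[-CN,CN]$. Hence $\|z^\nu-z^{\nu-1}\|_1\le CN/\tau$, and we can take $M=CN/\tau$. Then (19) holds with $k\le CQ\varepsilon^{-1}\log(N/\varepsilon)$. The radius is at most $CQ^2k\log N$, which is the stated bound. □

For a lattice problem, any single component of this pair can therefore be computed in time independent of $N$, and separately computed components fit together. A change of the data at one site that preserves H1 and H2 leaves the answer exactly unchanged beyond the stated radius. If the intervals defining $X$ have uniformly bounded lengths, (22) also shows that $f(x)/N$ exceeds the global minimum value per site by at most $O(\varepsilon)$.

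## 6. Lower Bounds

Both results of this section concern a path with sites $0,\dots,N-1$ and one variable per site. They apply to every rule, whatever its computational cost. The first shows that the radius in Theorem 5.1(a) is optimal up to the logarithm.

**Theorem 6.1.** Let $R\ge0$ be an integer with $R+1\le1/(4\varepsilon)$, and let $N\ge2R+3$. There are two convex unconstrained problems, satisfying H1 and H2 with absolute constants, such that no rule of radius $R$ returns an $\varepsilon$-K–T point for both.

**Proof.** Define $\psi$ by $\psi(0)=0$ and $\dot\psi(t)=[t]_1$. Put $H=1/(2\varepsilon)$, $x^0=0$, and

$$f^\pm(x)=\sum_{i=0}^{N-2}\psi(x_{i+1}-x_i)+2\varepsilon\sum_{i>R}\psi(x_i\mp H).$$

Each term is at most 1 at $x^0$, so H1 holds, and H2 is vacuous. The two problems have the same data within distance $R$ of site 0. By symmetry, it suffices to show that $\|\nabla f^+(x)\|\le\varepsilon$ implies $x_0>0$.

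Suppose instead that $x_0\le0$. Put $g_i=\dot\psi(x_{i+1}-x_i)$ for $0\le i\le N-2$, and $g_{-1}=g_{N-1}=0$. Assume that $x_0,\dots,x_i\le H-1$. Summing the partial derivatives of $f^+$ gives

$$g_j\le\varepsilon(j+1)-2\varepsilon\max\{j-R,0\},\qquad j\le i. \tag{24}$$

The right-hand side is at most $\varepsilon(R+1)\le1/4$, and is negative for $j\ge2R+2$. Thus, if $i\le N-2$, the increments $x_{j+1}-x_j$ with $j\le i$ are at most $1/4$, and at most $2R+2$ of them are positive. Hence
$$x_{i+1}\le(2R+2)/4\le1/(8\varepsilon)\le H-1.$$
By induction, (24) holds for $j=N-1$. It gives $g_{N-1}<0$, a contradiction. □

The second result shows that regularity near the feasible set, which is enough for linear time, is not enough for locality.

**Theorem 6.2.** Let $\varepsilon<1/8$ and $N\ge2$. There are two problems, satisfying H1 with an absolute constant, such that no rule of radius less than $N-1$ returns an $\varepsilon$-K–T pair for both.

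**Proof.** Let $\phi$ be the odd function that equals $0$ on $[0,3/2]$, $2(t-3/2)^2$ on $[3/2,2]$, and $2t-7/2$ on $[2,\infty)$. Let $\psi$ be the even function with $\psi(4)=0$ whose derivative is continuous, vanishes on $[0,1/2]\cup[4,\infty)$, equals $-1$ on $[1,3]$, and is affine on $[1/2,1]$ and $[3,4]$. The first problem is

$$\text{minimize } \sum_i\psi(x_i),\qquad \text{s.t. } x_{i+1}-\phi(x_i)=0,\quad 0\le i\le N-2,\qquad x_0\ge1,$$

with the feasible starting point $(1,0,\dots,0)$. The second is its image under $x\mapsto-x$. Their data differ only at site 0.

Consider a point of the first problem with $x_0\ge1$ and $\|h(x)\|\le1/4$. By induction, $x_i\ge-1/4$ for all $i$. Let $k$ be the first index with $x_k<2$, and put $k=N-1$ if there is none. Then $|x_i|\le3/4$ for $i>k$. Consequently,
$$\dot\phi(x_i)=2\quad(i<k),\qquad 0\le\dot\phi(x_k)\le2,\qquad \dot\phi(x_i)=0\quad(i>k).$$
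Also, $D_{ii}\ge1/2$ for $i<k$, and $D_{ii}=1$ for $i>k$. With $\lambda_{-1}=0$, we obtain

$$\lambda'A\lambda\ge\tfrac12\sum_{i<k}(\lambda_{i-1}-2\lambda_i)^2+\sum_{i>k}\lambda_{i-1}^2\ge\tfrac12\sum_j\lambda_j^2.$$

Proposition 2.1 now gives H1(iii) with an absolute constant. The other parts of H1 are immediate.

Let $(x,\lambda)$ be an $\varepsilon$-K–T pair, and suppose that $x_k<2$. Define $y_i=2^{i-k}$ for $i\le k$, and $y_{i+1}=\dot\phi(x_i)y_i$ for $k\le i\le N-2$. Then $y\ge0$, $\nabla h'y=0$, and $\|y\|_1\le4$. Since there are no upper bounds, (1) implies that every component of $\nabla_xL$ is at least $-\varepsilon$. Hence
$$\nabla f'y=\nabla_xL'y\ge-4\varepsilon>-1/2.$$

On the other hand, $\dot\psi(x_i)\le0$ for every $i$. If $k=0$, then $x_0\in[1,2)$ and $y_0=1$. If $k\ge1$, then $\phi(x_{k-1})<9/4$, so $x_{k-1}\in[2,3]$, and $y_{k-1}=1/2$. In both cases $\nabla f'y\le-1/2$, a contradiction.

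Therefore, $x_{N-1}\ge2$ at every $\varepsilon$-K–T pair of the first problem, and $x_{N-1}\le-2$ at every such pair of the second. The output at site $N-1$ must depend on the data at site 0. □

## 7. Conclusions

Because an exact augmented Lagrangian contains no matrix inverse, it inherits the sparsity of the problem. Under the uniform assumptions H1, this gives componentwise approximate K–T pairs in linear time, from first derivatives alone. With the error bound H2, such pairs can be determined from local data. On lattices, the required distance is within a logarithmic factor of what convex unconstrained problems already need.

The results concern families in which $\kappa$ stays bounded as the problem grows, such as longer horizons or larger networks. They give no uniform bound under mesh refinement that degrades the regularity constant. The constants are conservative, and no numerical efficiency is claimed. We leave open whether the logarithm in Theorem 5.1(a) is needed, and whether a radius independent of $N$ can be attained for $d\ge2$ with work per site polynomial in $1/\varepsilon$.
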